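# Critical Polynomial Orders for Model-Free Control Under Gaussian Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*—Suppose that a polynomial controller of order $d\ge2$ is tuned in closed loop and that the noise grows with the state. In one such experiment, Spall and Cristion found that order three worked while order four often caused instability. This paper asks whether there is a largest order that can be learned. It determines that order for fully actuated polynomial systems of any dimension with isotropic Gaussian noise of variance $1+\sigma^2|y|^2$. Let $\kappa$, assumed greater than 2, be the tail index of the ideally controlled system. If $d\ge1+\kappa/2$, then under every controller, almost every system of order $d$ diverges exponentially with probability one. If $d<1+\kappa/2$, a gated form of simultaneous perturbation stochastic approximation (SPSA) converges with probability arbitrarily close to one when started near the ideal weights with suitable small gains. For standard two-measurement SPSA with gain exponents $0<2\gamma<\alpha<1$, the boundary is $d=1+\kappa\min\{\gamma,\alpha/2-\gamma\}$. Below it, the same local convergence holds. Above it, convergence to the ideal weights has probability zero, even for a linear system and a perfect initialization. Over these gains, the critical order of standard SPSA is therefore $1+\kappa/4$.

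*Index Terms*—Direct adaptive control, limits of feedback, multiplicative noise, polynomial approximators, simultaneous perturbation stochastic approximation.

## I. INTRODUCTION

A direct adaptive controller needs a function approximator (FA), and the designer must decide how rich the FA should be. Spall and Cristion [17] tune the FA by SPSA (Spall [15], [16]) while the system operates. On a system whose noise is proportional to the state, they report that a cubic FA performed well and that a quartic FA often destabilized the loop. They suggest poor initialization as a possible cause. This raises a basic question: *is there an order beyond which no initialization can help, and if so, does it belong to the algorithm or to the system?*

We answer this question for fully actuated polynomial systems with isotropic Gaussian multiplicative noise. We assume that the ideal closed loop has finite variance, so that its tail index $\kappa$ exceeds 2. There turn out to be two critical orders.

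- **The system's critical order is $1+\kappa/2$.** At or above it, every controller lets almost every system diverge exponentially, almost surely (a.s.). Below it, a gated SPSA controller started near the ideal weights attains the ideal average loss with probability as close to one as desired.
- **The critical order of standard SPSA is $1+\kappa/4$**, for gains $a/k^\alpha$ and $c/k^\gamma$ with $0<2\gamma<\alpha<1$. Below it, suitable gains give the same local convergence. At or above it, the weights a.s. fail to converge to their ideal values for all such gains and all initializations.

The following heuristic explains these numbers. By time $t$, even the ideal loop has made excursions of size about $t^{1/\kappa}$. An error $\delta$ in a leading weight takes over when $\delta|y|^{d-1}$ reaches one, so the error must fall faster than $t^{-(d-1)/\kappa}$. Ordinary estimation gives $t^{-1/2}$. Standard SPSA adds a deliberate error $c_t$ and has an estimation error of at least $t^{-1/2}/c_t$, so it achieves $t^{-1/4}$ at best. A proof of the first threshold must also exclude controllers that learn faster by provoking large excursions on purpose.

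The closest earlier work concerns the limits of feedback under additive noise. Guo [6] found the critical growth exponent 4 for a scalar system with one unknown coefficient. Xie and Guo [18] and Li and Lam [10] obtained the exact criterion for several coefficients. Liu and Li [13] treated irregular growth, and Liu [12] recently settled the case of an unknown input gain. These papers study scalar systems and ask for stabilization with probability one. Their negative results give divergence with *positive* probability, which leaves room for a very reliable controller when prior information is good. Our negative result gives divergence with probability *one*, in any dimension and for any prior having a density. We borrow from [6] and [18] the device of placing a Gaussian prior on the coefficients and following the relative growth of information.

Multiplicative noise is also known to prevent the stabilization of some *known* linear systems (Athans *et al.* [2], Ding *et al.* [4]). The systems here are easy to stabilize once they are known, so the obstruction lies entirely in learning. Lauand and Meyn [9] illustrate, and remove, an instability of one-measurement SPSA on a static loss. That instability comes from large parameter values, whereas ours occurs arbitrarily near the optimum.

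Section II states the problem. Section III proves the limit for arbitrary controllers, Section IV treats the two SPSA algorithms, and Section V lists what remains open.

## II. OVERVIEW OF THE CONTROL PROBLEM

### A. The System and Form of Controller

Consider measurements $y_t\in\mathbb R^n$ and controls $u_t\in\mathbb R^n$ related by

$$y_{t+1}=f(y_t)+Bu_t+s(y_t)w_{t+1},\qquad s(y)=(1+\sigma^2|y|^2)^{1/2},\tag{1}$$

with a deterministic initial state. The target is zero and the loss is $|y|^2$. A *controller* is any measurable rule that produces $u_t$ from the measurements up to time $t$ and from independent randomization. The loop *explodes* if $\liminf_t t^{-1}\log|y_t|>0$. We assume the following throughout.

- **A1)** The map $f$ is polynomial of degree at most $d$, where $d\ge2$, and $B$ is invertible.
- **A2)** The $w_t$ are independent $N(0,I)$ vectors, and $0<n\sigma^2<1$.

The ideal control $-B^{-1}f(y_t)$ has long-run average loss $n/(1-n\sigma^2)$. For $w\sim N(0,I)$, let

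$$J(r)=E|\sigma w|^r=(2\sigma^2)^{r/2}\,\frac{\Gamma((n+r)/2)}{\Gamma(n/2)}.\tag{2}$$

This function is strictly log-convex and unbounded, with $J(0)=1$ and $J(2)<1$. Hence there is a unique $\kappa>2$ with $J(\kappa)=1$. Moreover, $J<1$ on $(0,\kappa)$, and $J$ increases beyond $\kappa$. The number $\kappa$ is the tail exponent of Kesten [7] and Goldie [5] for the ideal loop, although we use only its definition.

The FA is $u=\Phi(y)\theta$ with $\theta\in\mathbb R^p$. It has one weight for each control component and each monomial of degree at most $d$. Let $d_i$ be the degree belonging to weight $i$, let $\Psi=B\Phi$, and let $\theta^*$ be the unique vector with $f+\Psi\theta^*=0$. When weights $\theta$ are applied, $y_{t+1}$ has conditional mean $\Psi(y_t)(\theta-\theta^*)$.

### B. The Two Estimation Algorithms

Iteration $k$ occupies times $2k$ and $2k+1$, and the system is never reset. A fresh vector $\Delta_k$ of independent symmetric $\pm1$ entries is drawn, and

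$$\theta_{k+1}=\theta_k-g_kD_k\Delta_k,\qquad g_k=a_k/c_k.\tag{3}$$

*Standard algorithm.* Apply $\theta_k+c_k\Delta_k$ and then $\theta_k-c_k\Delta_k$, and take

$$D_k=\tfrac12\big(|y_{2k+1}|^2-|y_{2k+2}|^2\big).$$

This is algorithm (4), (5) of [17] without the optional nominal measurement. For this algorithm we set $\chi_k=1$.

*Gated algorithm.* Let $\chi_k=\mathbf 1\{|y_{2k}|\le1\}$. Apply $\theta_k$ and then $\theta_k+\chi_kc_k\Delta_k$, and take

$$D_k=\chi_k|y_{2k+2}|^2.$$

This is the one-measurement form (6) of [17], alternating with nominal measurements, except that an iteration beginning outside the unit ball makes no test. Discounting large regressors is a familiar idea in heavy-tailed estimation (e.g., Ling [11]).

The gains satisfy the following condition.

- **A3)** $a_k=a/k^\alpha$ and $c_k=c/k^\gamma$, where $a,c>0$ and $0<2\gamma<\alpha<1$.

Either algorithm may be started at any index $k_0\ge1$. A large $k_0$ simply means small initial gains. The relevant exponent is

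$$\mu=\begin{cases}\min\{\gamma,\ \alpha/2-\gamma\}&\text{(standard)},\\ \alpha/2-\gamma&\text{(gated)}.\end{cases}\tag{4}$$

As the gains vary, $\mu$ ranges over $(0,1/4)$ in the first case and over $(0,1/2)$ in the second.

## III. THE LIMIT FOR AN ARBITRARY CONTROLLER

### A. Preliminary Results

We write $\langle y\rangle=\max\{1,|y|\}$, so that $\sigma\langle y\rangle\le s(y)\le2\langle y\rangle$. The symbols $C$ and $\lambda$ denote large and small positive constants that may change between occurrences. For random variables, $\succeq$ denotes stochastic domination conditional on the past.

We need three Gaussian facts. In the first two, $y\sim N(m,s^2I)$.

- **G1)** $|y|\succeq s|w|$ (Anderson [1]), and $P(|y|\ge|m|)\ge1/2$.
- **G2)** $P\big(\big||y|^2-b\big|\le\varepsilon s^2\big)\le C\sqrt\varepsilon$ for every $b$. To see this, condition on all but one coordinate.
- **G3)** For each $\Lambda$ there is $\lambda_\Lambda>0$ such that $P(|Q(m+w)|\ge\lambda_\Lambda\|Q\|)\ge0.9$ whenever $|m|\le\Lambda$ and $Q:\mathbb R^n\to\mathbb R^n$ is polynomial of degree at most $d$. Here $\|Q\|$ is the largest coefficient magnitude. This follows by compactness, since a nonzero polynomial vanishes only on a null set.

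By G1), every controller satisfies

$$R_t:=\langle y_{t+1}\rangle/\langle y_t\rangle\succeq|\sigma w|.\tag{5}$$

Successive ratios therefore dominate independent copies of $|\sigma w|$. Fix $\rho_0>0$ with $P(|\sigma w|\ge\rho_0)\ge0.9$.

We use the theorem of Robbins and Siegmund [14] in the following form. Suppose that $V_k$ is bounded and adapted, that $\xi_k,\zeta_k\ge0$ are adapted, and that $E[V_{k+1}\mid\mathcal F_k]\ge V_k+\xi_k-\zeta_k$. Then $\sum\xi_k<\infty$ a.s. on $\{\sum\zeta_k<\infty\}$.

**Lemma 1:** Let $Z_k>0$ be adapted, and assume the following.

(a) $Z_{k+1}/Z_k\succeq X$ for a fixed unbounded random variable $X>0$ with $E(\log X)^-<\infty$.

(b) There are $\ell\ge1$ and $\pi>0$ such that, for every $M$, some $K$ satisfies
$$P\Big(\max_{1\le j\le\ell}Z_{k+j}\ge MZ_k\ \Big|\ \mathcal F_k\Big)\ge\pi\quad\text{on }\{Z_k\ge K\},\text{ for all }k.$$

Then a.s. either $Z_k\to0$ or $\liminf k^{-1}\log Z_k>0$.

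*Proof:* By (a), after decreasing $\pi$, we may replace the maximum in (b) by $Z_{k+\ell}$. On $\{Z_k\ge K\}$, the variable $\log(Z_{k+\ell}/Z_k)$ dominates a sum $\xi$ of $\ell$ independent copies of $\log X$, and it is at least $\log M$ with probability at least $\pi$. It therefore dominates a fixed variable with mean at least $\pi\log M-E\xi^-$. Choose $M$ to make this positive.

A random walk with positive drift has positive probability of staying nonnegative and growing linearly. By coupling, whenever $Z_k\ge K$, the sequence $Z_{k+i\ell}$ grows exponentially with conditional probability bounded below. By (a) and Borel–Cantelli, downward steps of $\log Z_k$ are $o(k)$, so this growth extends to all times.

By (a) again, level $K$ is reached from any level $\delta>0$ in one step with probability bounded below. Thus the event $G$ of exponential growth has $P(G\mid\mathcal F_k)\ge\pi(\delta)>0$ on $\{Z_k\ge\delta\}$. Lévy's zero-one law now gives $Z_k\to0$ a.s. off $G$. ∎

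**Lemma 2:** Let $Z_k>0$ be adapted and let $\beta>0$. Suppose that there are $\delta,\lambda>0$ and $M\ge1$ such that, for all large $k$,
$$E\big[\min\{Z_{k+1}/Z_k,M\}^\beta\mid\mathcal F_k\big]\ge1+\lambda\quad\text{on }\{Z_k\le\delta\}.$$
Then $\sum Z_k^\beta<\infty$ a.s. on $\{Z_k\to0\}$.

*Proof:* The conditional mean increment of $V_k=\min\{Z_k,M\delta\}^\beta$ is at least $\lambda Z_k^\beta\mathbf 1\{Z_k\le\delta\}-(M\delta)^\beta\mathbf 1\{Z_k>\delta\}$. Apply Robbins–Siegmund. ∎

### B. Almost Sure Explosion

**Proposition 1:** Let A1) and A2) hold, and let $d\ge1+\kappa/2$. Fix $B$, $\sigma$, the initial state, and the coefficients of $f$ of degree less than $d$. Fix any controller, which may depend on all of these. Then, for Lebesgue-almost every choice of the coefficients of degree $d$, the loop explodes a.s.

*Proof:* Note that $d\ge3$, since $\kappa>2$. We first bound the uncertainty that any controller faces. We then show that the loop explodes unless a certain ratio tends to zero, and finally that the ratio cannot tend to zero.

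*Part 1:* Write the leading part of $f$ as $\Theta h(y)$, where $h$ lists the monomials of degree $d$. Then $\lambda|y|^d\le|h(y)|\le|y|^d$. Give the entries of $\Theta$ independent $N(0,1)$ priors. By Fubini's theorem, it suffices to prove a.s. explosion under the joint law.

Given the measurements through time $t$ and the controller's randomization, the rows of $\Theta$ are independent Gaussian vectors with common precision matrix
$$S_t=I+\sum_{i<t}h(y_i)h(y_i)^T/s(y_i)^2.$$
Hence $y_{t+1}$ is conditionally Gaussian with covariance $v_t^2I$, where
$$v_t^2=s(y_t)^2+h(y_t)^TS_t^{-1}h(y_t).$$
Define
$$z_t=\langle y_t\rangle^{2(d-1)},\qquad T_t=3+\sum_{i<t}z_i,\qquad r_t=z_t/T_t,\qquad X=|\sigma w|^{2(d-1)}.$$
Since $S_t\le\sigma^{-2}T_tI$, we have $v_t^2\ge\sigma^2\langle y_t\rangle^2\max\{1,\lambda r_t\}$. Also $T_{t+1}=(1+r_t)T_t$. Therefore G1) gives

$$z_{t+1}\succeq\max\{1,Xz_t\},\qquad \frac{r_{t+1}}{r_t}\succeq X\,\frac{\max\{1,\lambda r_t\}^{d-1}}{1+r_t}.\tag{6}$$

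*Part 2:* Because $d\ge3$, the last fraction in (6) is bounded away from zero and tends to infinity with $r_t$. Thus Lemma 1 applies to $r_t$. Since $z_t\ge r_t$, exponential growth of $r_t$ implies explosion. It remains to show that $P(r_t\to0)=0$.

We have $EX^2=J(4(d-1))>1$. Lemma 2 therefore gives $\sum r_t^2<\infty$ a.s. on $\{r_t\to0\}$.

*Part 3:* Let $\varphi(z)=z\log z$ and $V_t=\min\{\varphi(z_t)/\varphi(T_t),1\}$. The hypothesis on $d$ says that $EX\ge1$. By strict convexity, $\eta:=E\varphi(X)>0$, and
$$E\varphi(Xz)=(EX)\varphi(z)+\eta z\ge\varphi(z)+\eta z\qquad(z\ge1).$$
For $u\ge T\ge3$ we have $\varphi(u)/\varphi(T)\le(u/T)^2$. Consequently, for every $u>0$,
$$\min\Big\{\frac{\varphi(\max\{1,u\})}{\varphi(T)},1\Big\}\ge\frac{\varphi(u)}{\varphi(T)}-\frac{u^2}{T^2}.$$
The left side is nondecreasing in $u$, and $T_{t+1}$ is known at time $t$. Thus (6) yields
$$E[V_{t+1}\mid\mathcal F_t]\ge\frac{\varphi(z_t)+\eta z_t}{\varphi(T_{t+1})}-r_t^2EX^2.$$

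Now $\varphi(T_{t+1})\le(1+r_t)^2\varphi(T_t)$. If $r_t\le1$, then also $V_t=\varphi(z_t)/\varphi(T_t)\le r_t$, and hence

$$E[V_{t+1}\mid\mathcal F_t]\ge V_t+\frac{\eta z_t}{4\varphi(T_t)}-Cr_t^2.\tag{7}$$

For $r_t>1$, a larger $C$ makes the right side negative. So (7) always holds.

Robbins–Siegmund now gives $\sum z_t/\varphi(T_t)<\infty$ a.s. on $\{r_t\to0\}$. However, $z_t=T_{t+1}-T_t\ge1$, so on every path
$$\sum_t\frac{z_t}{\varphi(T_t)}\ge\int_3^\infty\frac{dT}{T\log T}=\infty.$$
Therefore $P(r_t\to0)=0$. ∎

## IV. PARAMETER ESTIMATION BY SPSA: CONVERGENCE AND FAILURE

### A. Behavior Near the Ideal Weights

Write $\tilde\theta_k=\theta_k-\theta^*$ and $Y_k=\langle y_{2k}\rangle$. Let $E_k$ denote expectation given the past at the start of iteration $k$, before $\Delta_k$ is drawn, and let $\|\cdot\|_j$ be the corresponding conditional $L^j$ norm. Put $q=2d$ for the standard algorithm and $q=2$ for the gated one. Call iteration $k$ *quiet* if

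$$\sum_i\big(|\tilde\theta_{ki}|+\chi_kc_k\big)Y_k^{\max\{d_i-1,0\}}\le\delta\qquad\text{and}\qquad a_kY_k^q\le\delta.\tag{8}$$

The next lemma uses a perturbed Lyapunov function, in the sense of Kushner and Yin [8].

**Lemma 3:** Let A1)–A3) hold and let $q<r<\kappa$. There are $\delta>0$, $\rho<1$, and a function $V$ with $0\le V(y)\le C\langle y\rangle^q$ such that the following hold at every quiet iteration, where $U_k=|\tilde\theta_k|^2(1+a_kV(y_{2k}))$.

(i) Each conditional moment of $\langle y_{2k+1}\rangle/Y_k$ and of $Y_{k+1}/Y_k$ is bounded by a constant. Also, $E_kY_{k+1}^j\le\rho Y_k^j+C$ for $j\in\{q,r\}$.

(ii) $|E_k[D_k\Delta_k]|\le Cc_k(|\tilde\theta_k|+c_k)Y_k^{2d}$.

(iii) $U_k\le2|\tilde\theta_k|^2$, and
$$E_kU_{k+1}\le U_k-\lambda a_k|\tilde\theta_k|^2Y_k^q+Ca_kk^{-2\mu}Y_k^q.\tag{9}$$

None of the constants depends on $f$.

*Proof:* We suppress the index $k$ where possible. All constants below are uniform over small $\delta$.

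*Part 1:* Let $v$ be either of the two weight errors applied during the iteration. By (8), for all $y$,

$$|\Psi(y)v|\le C\delta Y(1+|y|/Y)^d,\qquad |\partial_y(\Psi(y)v)|\le C\delta(1+|y|/Y)^d.\tag{10}$$

Using $s(y)\le1+\sigma|y|$ and Minkowski's inequality at both steps gives, for $j\ge1$,
$$\|y_{2k+1}\|_j\le C_jY,\qquad \|Y_{k+1}\|_j\le\big(J(j)^{2/j}+C_j\delta\big)Y+C_j.$$
Since $J(q),J(r)<1$, this proves (i).

*Part 2:* Put $s=s(y_{2k})$, $\Psi=\Psi(y_{2k})$, and $e=\Psi\tilde\theta$. Define
$$F(m,v)=E_w|\Psi(m+sw)v|^2,$$
and let $G$ be the symmetric matrix with $F(e,v)=v^TGv$. Since $s\ge1$ and $|e|\le Cs$, G3) gives $\lambda_0I\le G\le CY^{2d}I$ for a constant $\lambda_0>0$.

Odd moments of $\Delta$ vanish. For the gated algorithm, this gives $E_k[D\Delta]=2\chi c_kG\tilde\theta$. For the standard algorithm, conditioning first on $y_{2k+1}$ and $\Delta$ gives
$$E_k[D\Delta]=(1-n\sigma^2)c_k\Psi^T\Psi\tilde\theta-\tfrac12E_k\big[\Delta F(e+c_k\Psi\Delta,\ \tilde\theta-c_k\Delta)\big].$$
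By (10), $|\nabla_mF(m,v)|\le C\delta|v|Y^d$ between $e$ and $e+c_k\Psi\Delta$. Also $E_k[\Delta F(e,\tilde\theta-c_k\Delta)]=-2c_kG\tilde\theta$. In both cases, therefore,

$$E_k[D\Delta]=\chi c_k(A\tilde\theta+\xi),\qquad \lambda_0I\le A\le CY^{2d}I,\qquad |\xi|\le C\delta(|\tilde\theta|+c_k)Y^{2d},\tag{11}$$

with $\xi=0$ for the gated algorithm. This proves (ii).

We have $\chi g_k^2Y^4\le Ca_kk^{-2\mu}Y^q$, and $c_k\le Ck^{-\mu}$ in the standard case. Squaring (3) thus gives

$$E_k|\tilde\theta_{k+1}|^2\le(1-2\lambda_0a_k\chi+C\delta a_kY^q)|\tilde\theta|^2+Ca_kk^{-2\mu}Y^q.\tag{12}$$

*Part 3:* By (i), the mean increment of $Y^q$ is at most $-(1-\rho)Y^q/2$ outside some fixed ball. From inside that ball, the event $|y_{2k+2}|\le1$ has probability bounded below. For large $K_0$, the function $V_0(y)=\langle y\rangle^q+K_0\mathbf 1\{|y|>1\}$ therefore satisfies
$$E_kV_0(y_{2k+2})\le(1-2\lambda_1)V_0(y_{2k})+C_1\chi$$
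for some $\lambda_1\in(0,1/2)$ and $C_1>0$. Since $|\tilde\theta_{k+1}|^2\le(1+\lambda_1)|\tilde\theta|^2+Cg_k^2D^2$, it follows that

$$E_k\big[|\tilde\theta_{k+1}|^2V_0(y_{2k+2})\big]\le|\tilde\theta|^2\big[(1-\lambda_1)V_0(y_{2k})+2C_1\chi\big]+Ca_kk^{-2\mu}Y^{2q}.\tag{13}$$

Take $V=(\lambda_0/C_1)V_0$, and add $a_k\lambda_0/C_1$ times (13) to (12). The terms containing $\chi$ cancel. Using $a_{k+1}\le a_k$ and $a_kY^q\le\delta$, and then taking $\delta$ small, proves (iii). ∎

We also need a form of Chung's lemma [3]. If $k_0$ is large and $v_{k+1}\le(1-\lambda a_k)v_k+Ca_kk^{-\beta}$ for $k\ge k_0$, then

$$v_k\le\max\{2C/\lambda,\ k_0^\beta v_{k_0}\}\,k^{-\beta}.\tag{14}$$

This follows by induction, because $ka_k\to\infty$.

### B. Convergence Below the Critical Order

**Proposition 2:** Let A1)–A3) hold, consider either algorithm, and suppose that $d<1+\kappa\mu$. For every initial state and every $\varepsilon>0$, there is $k_1$, independent of $f$, with the following property. If $k_0\ge k_1$ and $|\tilde\theta_{k_0}|\le k_0^{-1/2}$, then with probability at least $1-\varepsilon$,
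$$\theta_k\to\theta^*\qquad\text{and}\qquad \frac1T\sum_{t=2k_0}^{T}|y_t|^2\to\frac n{1-n\sigma^2}.$$

*Proof:* We stop the process when it leaves a quiet region, show that it is unlikely ever to stop, and then compute the average loss.

*Part 1:* In the standard case, $\mu\le\alpha/4<1/4$ forces $\kappa>4(d-1)\ge2d$. Thus $q<\kappa$ in both cases. Choose $r\in(q,\kappa)$ and $\nu,\mu',\mu''$ such that
$$(d-1)/r<(d-1)\nu<\mu'<\mu''<\mu.$$
Then $q\nu<\alpha$. Let $\tau$ be the first $k\ge k_0$ at which $Y_k>k^\nu$ or $|\tilde\theta_k|>k^{-\mu'}$.

Before $\tau$, both left sides in (8) are $O(k^{-\eta})$ for some $\eta>0$. For large $k_0$, therefore, $\tau>k_0$ and all iterations before $\tau$ are quiet. Lemma 3(i) gives

$$E[Y_k^r;\ k\le\tau]\le C,\tag{15}$$

with $C$ independent of $k_0$.

*Part 2:* Fix an integer $j\ge2$ with $2j(\mu''-\mu')>1$. Put
$$b_k=k^{-2\mu''},\qquad N_k=a_kk^{-2\mu}Y_k^q,\qquad W_k=U_k+b_k+KN_k,$$
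where $K$ is chosen below. Let $\dot W=W_{k+1}-W_k$. For $k<\tau$, Lemma 3 and (3) give
$$E_k\dot W\le-\lambda a_k|\tilde\theta_k|^2Y_k^q-\big[K(1-\rho)-C\big]N_k+CKa_kb_k,$$
$$\|\dot W\|_j\le C_j|\tilde\theta_k|N_k^{1/2}+C_{j,K}\big(a_k|\tilde\theta_k|^2Y_k^q+N_k+a_kb_k\big),$$
where $C_j$ does not depend on $K$.

The last bracket is at most $Ca_kY_k^qW_k$, and $a_kY_k^q\to0$ uniformly before $\tau$. Hence $\|\dot W\|_j=o(W_k)$ and
$$\|\dot W\|_j^2/W_k\le2C_j^2N_k+o(1)\big(a_k|\tilde\theta_k|^2Y_k^q+N_k+a_kb_k\big).$$
By the binomial theorem,
$$E_kW_{k+1}^j\le W_k^j+jW_k^{j-1}\big(E_k\dot W+C'_j\|\dot W\|_j^2/W_k\big).$$
Choose $K$ large enough to absorb the terms in $N_k$, and then take $k_0$ large. Since $W_k\le2|\tilde\theta_k|^2+2b_k$, the last bracket is at most $a_k(-\lambda W_k+Cb_k)$. Young's inequality yields
$$E_kW_{k+1}^j\le(1-\lambda a_k)W_k^j+Ca_kb_k^j.$$

We have $W_{k_0}\le4b_{k_0}$, so (14) gives $E[W_k^j;\,k\le\tau]\le Cb_k^j$, uniformly in $k_0$. Together with (15) and Markov's inequality, this implies
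$$P(\tau<\infty)\le C\sum_{k>k_0}\big(k^{-\nu r}+k^{-2j(\mu''-\mu')}\big).$$
The right side tends to zero as $k_0\to\infty$. On $\{\tau=\infty\}$ we have $\theta_k\to\theta^*$.

*Part 3:* Let $m_t=f(y_t)+Bu_t$ and $\iota_t=\mathbf 1\{\lfloor t/2\rfloor<\tau\}$. By (15) and (10), with $\delta$ replaced by $O(k^{-\eta})$, we have $E[\iota_t|m_t|^2]=O(t^{-2\eta})$. By Kronecker's lemma, the time average of $\iota_t|m_t|^2$ tends to zero a.s.

The variables
$$\iota_t\big(|y_{t+1}|^2-n-n\sigma^2|y_t|^2-|m_t|^2\big)$$
are martingale differences bounded in $L^{r/2}$, and $r/2>1$. Their time average therefore also tends to zero a.s. Finally, $\iota_t|y_{t+1}|^2=o(t)$ by Borel–Cantelli. Summing on $\{\tau=\infty\}$ gives the stated average loss. ∎

### C. Failure Above the Critical Order

The first result shows that the perturbations alone can cause explosion, whatever update rule is used.

**Proposition 3:** Let A1) and A2) hold, and let $c,\gamma>0$. Suppose that, on a deterministic infinite set of times with bounded gaps,
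$$u_t=v_t+c'_t\Phi(y_t)\Delta'_t.$$
Here $v_t$ is determined by the past, $c'_t\ge ct^{-\gamma}$ is deterministic, and $\Delta'_t$ is a fresh vector of independent symmetric signs. The controller is otherwise arbitrary. If $d>1+\kappa\gamma$, then the loop explodes a.s., for every $f$ and every initialization.

*Proof:* Put $Z_t=t^{-\gamma}\langle y_t\rangle^{d-1}$ for $t\ge1$. Condition (a) of Lemma 1 follows from (5).

Consider a perturbation time with $Z_t>1$. Some coordinate of $y_t$ has magnitude at least $|y_t|/\sqrt n$. Reversing a sign attached to the $d$th power of that coordinate moves the mean of $y_{t+1}$ by at least $\lambda t^{-\gamma}|y_t|^d$. By G1), $R_t\ge\lambda Z_t$ with probability at least $1/4$. During the bounded wait for a perturbation time, all ratios are at least $\rho_0$ with probability bounded below. This verifies (b). So, for any $\gamma>0$,

$$\text{a.s., either the loop explodes or } t^{-\gamma}\langle y_t\rangle^{d-1}\to0.\tag{16}$$

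If $d>1+\kappa\gamma$, then $J((d-1)/\gamma)>1$. Lemma 2 gives $\sum Z_t^{1/\gamma}<\infty$ a.s. on $\{Z_t\to0\}$. Since $Z_t^{1/\gamma}\ge1/t$, that event is null. ∎

One might try to escape Proposition 3 by making $c_k$ decay faster. The next result shows that the estimation noise then causes failure.

**Proposition 4:** Let A1)–A3) hold and consider the standard algorithm. If $d>1+\kappa\mu$, then $P(\theta_k\to\theta^*)=0$ for every $f$, every starting index, and every initialization.

*Proof:* Suppose that $\mathcal E=\{\tilde\theta_k\to0\}$ has positive probability. Parts 1–3 show that a leading weight must converge very quickly on $\mathcal E$. Part 4 shows that the noise in (3) prevents this. Throughout, $R=R_{2k}$ and $R'=R_{2k+1}$.

*Part 1:* By G2), (5), and Borel–Cantelli, a.s. for all large $k$,
$$\langle y_{2k+1}\rangle^2\le k^4|D_k|,\qquad Y_k\le k^2\langle y_{2k+1}\rangle.$$
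On $\mathcal E$ we have $g_kD_k\to0$, so the measurements grow at most polynomially. Proposition 3 therefore forces $\kappa\gamma\ge d-1$, and hence $\mu=\alpha/2-\gamma<\gamma$. Also, (16) gives $c_kY_k^{d-1}\to0$ a.s. on $\mathcal E$.

*Part 2:* Define
$$H_k^0=\max_{i:\,d_i\ge2}|\tilde\theta_{ki}|Y_k^{d_i-1},\qquad H_k=\max\{H_k^0,\ g_kY_k^{d+1}\}.$$
We verify the conditions of Lemma 1 for $H_k$. By (3),

$$|\tilde\theta_{k+1,i}-\tilde\theta_{ki}|\le\frac{g_kY_{k+1}^2}{2\min\{1,R'\}^2}.\tag{17}$$

Since $g_k\le2g_{k+1}$, replacing $Y_k$ by $Y_{k+1}=RR'Y_k$ in the definition of $H_k$ gives a number no larger than $2H_{k+1}/\min\{1,R'\}^2$. Thus

$$H_{k+1}/H_k\ge\tfrac12\psi(R)\psi(R'),\qquad\psi(x)=\min\{x,x^{d+3}\}.\tag{18}$$

Together with (5), this proves condition (a).

For condition (b), suppose first that $H_k^0$ is large and is attained at weight $i$. With probability at least $1/2$, we have $|\tilde\theta_{ki}-c_k\Delta_{ki}|\ge|\tilde\theta_{ki}|$. Condition on such a $\Delta_k$. Let $m$ be the mean of $y_{2k+1}$, let $s=s(y_{2k})$, and fix a large $\Lambda$.

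- If $|m|>\Lambda s$, then $R\ge\sigma\Lambda$ and $R'\ge\rho_0$ with probability at least $0.45$.
- If $|m|\le\Lambda s$, apply G3) to $Q(x)=\Psi(sx)(\tilde\theta_k-c_k\Delta_k)$, for which $\|Q\|\ge\lambda H_k^0Y_k$. With probability at least $0.7$, we have $\rho_0\le R\le C_\Lambda$, and the mean of $y_{2k+2}$ has norm at least $\lambda_\Lambda\|Q\|$. By G1), with probability at least $0.35$, we then have $R\ge\rho_0$ and $R'\ge\lambda'_\Lambda H_k^0$.

Given $M$, choose $\Lambda$ and then $K$ large. By (18), $H_k^0\ge K$ implies $H_{k+1}\ge MH_k$ with probability at least $1/6$.

Suppose next that $H_k=g_kY_k^{d+1}$, and choose $i$ with $d_i=d$. By G2), $|\tilde\theta_{k+1,i}|\ge\lambda g_ks(y_{2k+1})^2$ with probability at least $0.9$. Both $R$ and $R'$ are at least $\rho_0$ with probability at least $0.8$. Hence $H_{k+1}^0\ge\lambda H_k$ with probability at least $0.7$, and the preceding case applies at iteration $k+1$. This proves (b) with $\ell=2$.

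On $\mathcal E$, the sequence $H_k$ grows at most polynomially, so Lemma 1 gives $H_k\to0$ a.s. there. Note that $a_kY_k^{2d}=(c_kY_k^{d-1})(g_kY_k^{d+1})$. Thus both left sides in (8) tend to zero a.s. on $\mathcal E$.

*Part 3:* Lemma 2, applied to $g_kY_k^{d+1}$, gives $\sum g_k^\beta<\infty$ for every $\beta>\kappa/(d+1)$. Hence $\kappa(\alpha-\gamma)\ge d+1$. Adding $\kappa\gamma\ge d-1$ shows that $\kappa>2d$, so Lemma 3 is available.

Now fix $\beta$ with $\kappa/(d-1)<\beta<1/\mu$. Fix a weight $i$ of degree $d$, and write $x_k=\tilde\theta_{ki}$. For a large constant $L$, let
$$Z_k=|x_k|Y_k^{d-1}+Lg_kY_k^{d+1}.$$
By (17) and the weighted arithmetic-geometric mean inequality, for large $k$,
$$Z_{k+1}/Z_k\ge(1-2L^{-1/2})(RR')^{e_k}\,\mathbf 1\{R'\ge L^{-1/4}\},$$
where $e_k\in[d-1,d+1]$ is known at the start of the iteration.

The right side is nondecreasing in $R$ and $R'$. Replace these by independent copies of $|\sigma w|$, and truncate at $M$. As $L,M\to\infty$, the $\beta$th moment of the result tends, uniformly in $e_k$, to
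$$J(\beta e_k)^2\ge J(\beta(d-1))^2>1.$$
Since $Z_k\le(1+L)H_k$, Lemma 2 yields

$$\sum_k\big(|x_k|Y_k^{d-1}\big)^\beta<\infty\quad\text{a.s. on }\mathcal E.\tag{19}$$

*Part 4:* Let $\tau$ be the first $k\ge k_2$ at which either the iteration is not quiet or the terms of (19) from $k_2$ through $k$ sum to more than one. For a sufficiently large deterministic $k_2$, we have $P(\tau=\infty)>0$. Condition on a history up to iteration $k_2$ for which this probability remains positive.

Below, $\sum'$ denotes summation over $N\le k<3N$ with $k<\tau$, and
$$I_N=Ng_N^2\asymp Na_NN^{-2\mu}.$$
Lemma 3 and (14) give $E[Y_k^{2d};\,k\le\tau]\le C$ and $E[U_k;\,k\le\tau]\le Ck^{-2\mu}$. Summing (9), and using $\gamma>\mu$, we obtain

$$E{\sum}'a_k(|\tilde\theta_k|+c_k)^2Y_k^{2d}\le CI_N.\tag{20}$$

Because $\beta>2d/(d-1)$, we have $2\beta/(\beta-2)<2d$. Hölder's inequality, applied to $x_k^2Y_k^{2d}=(|x_k|Y_k^{d-1})^2Y_k^2$, and the definition of $\tau$ then give

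$$E{\sum}'x_k^2Y_k^{2d}\le CN^{1-2/\beta}=o(N^{1-2\mu}).\tag{21}$$

Now decompose the increment of $x_k^2$ as
$$x_{k+1}^2-x_k^2=g_k^2D_k^2-2g_kx_kE_k[D_k\Delta_{ki}]+\zeta_k,\qquad E_k\zeta_k=0\quad(k<\tau).$$
We estimate the three terms in turn.

- By G2), $|D_k|\ge\lambda$ with conditional probability at least $1/2$. Hence $\sum_{N\le k<2N}g_k^2D_k^2\ge\lambda I_N$ with probability tending to one.
- By Lemma 3(ii), the second term has magnitude at most $Ca_k|x_k|(|\tilde\theta_k|+c_k)Y_k^{2d}$. By (20), (21), and Cauchy–Schwarz, the expectation of $\sum'$ of these magnitudes is $o(I_N)$.
- By Lemma 3(i) and (21), $E\sum'\zeta_k^2\le Cg_N^2N^{1-2/\beta}=o(I_N^2)$. By Doob's inequality, the largest partial sum is $o(I_N)$ in probability.

Thus on $\{\tau=\infty\}$, apart from an event whose probability tends to zero,
$$\min_{2N\le k<3N}x_k^2\ge\lambda I_N.$$
But $\sum_{k\ge k_2}|x_k|^\beta\le1$ on $\{\tau=\infty\}$, so this minimum is at most $N^{-2/\beta}=o(I_N)$. Therefore $P(\tau=\infty)=0$, a contradiction. ∎

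### D. Comments on the Thresholds and Conditions

For the gated algorithm, $\mu$ can be any number in $(0,1/2)$. Propositions 1 and 2 are therefore complementary. Some controller has positive probability of avoiding explosion on a set of maps $f$ of positive Lebesgue measure if and only if $d<1+\kappa/2$. By (2), this condition reads

$$\sigma^{2(d-1)}\,n(n+2)\cdots(n+2d-4)<1.\tag{22}$$

So a model-free algorithm reaches the same critical order as a controller that knows everything except the leading coefficients.

For the standard algorithm, $\mu$ ranges over $(0,1/4)$. By Propositions 2 and 4, some gains satisfying A3) and some initialization give convergence to $\theta^*$ with positive probability if and only if $d<1+\kappa/4$. Table I evaluates both conditions from (2).

**TABLE I. Largest admissible order for a scalar system**

| $\sigma$ | Any controller (attained by gated SPSA) | Standard SPSA, best gains in A3) |
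|---|---|---|
| 0.7 | 3 | 2 |
| 0.6 | 4 | 2 |
| 0.5 | 6 | 3 |
| 0.4 | 9 | 5 |

The experiment in [17] also has noise coefficient $0.5$, and it also separates orders three and four. This agreement should not be read as an explanation of that experiment. Its system has Bernoulli noise and only one effective control, so it lies outside (1). Moreover, with the exponent $\gamma=0.101$ used there, Proposition 3 says that even a cubic FA eventually makes the scalar system (1) explode when $\sigma=0.5$.

Proposition 1 needs uncertainty in the leading coefficients, since a controller could happen to guess them exactly. Propositions 3 and 4 hold for every $f$, including linear $f$. They show that an unnecessarily high order in the FA is enough to cause failure. Proposition 3 also covers the one-measurement form, nominal measurements, and gradient averaging. It does not conflict with the convergence result in [17], whose condition C2) assumes bounded moments of the measured loss.

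## V. SUMMARY AND CONCLUSIONS

For system (1) under A1) and A2), the noise determines a largest polynomial order that can be learned in closed loop. At or above $1+\kappa/2$, every controller fails a.s. for almost every system. Below that order, gated SPSA succeeds with arbitrarily high probability from a sufficiently good start. Standard SPSA with gains satisfying A3) has critical order $1+\kappa/4$, which halves the admissible range of $d-1$.

Several matters are not settled here. Proposition 2 is local, and the best success probability from a poor initialization is unknown. Proposition 4 proves nonconvergence, while explosion is proved for every $f$ only when $d>1+\kappa\gamma$. Propositions 2 and 4 cover neither $\alpha=1$ nor the equality $d=1+\kappa\mu$ for a given pair of gains, although that equality does not affect either critical order. Finally, the proofs use Gaussian noise and full actuation. For an underactuated system the controller can influence the tail index itself, and identifying the quantity that replaces $\kappa$ is a natural next problem.

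## REFERENCES

[1] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, pp. 170–176, 1955.

[2] M. Athans, R. Ku, and S. B. Gershwin, "The uncertainty threshold principle: Some fundamental limitations of optimal decision making under dynamic uncertainty," *IEEE Trans. Automat. Contr.*, vol. 22, pp. 491–495, 1977.

[3] K. L. Chung, "On a stochastic approximation method," *Ann. Math. Stat.*, vol. 25, pp. 463–483, 1954.

[4] J. Ding, Y. Peres, G. Ranade, and A. Zhai, "When multiplicative noise stymies control," *Ann. Appl. Probab.*, vol. 29, pp. 1963–1992, 2019.

[5] C. M. Goldie, "Implicit renewal theory and tails of solutions of random equations," *Ann. Appl. Probab.*, vol. 1, pp. 126–166, 1991.

[6] L. Guo, "On critical stability of discrete-time adaptive nonlinear control," *IEEE Trans. Automat. Contr.*, vol. 42, pp. 1488–1499, 1997.

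[7] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, vol. 131, pp. 207–248, 1973.

[8] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. New York: Springer, 2003.

[9] C. K. Lauand and S. Meyn, "Global convergence and acceleration for single observation gradient free optimization," arXiv:2509.04424, 2025.

[10] C. Li and J. Lam, "Stabilization of discrete-time nonlinear uncertain systems by feedback based on LS algorithm," *SIAM J. Contr. Optimiz.*, vol. 51, pp. 1128–1151, 2013.

[11] S. Ling, "Self-weighted least absolute deviation estimation for infinite variance autoregressive models," *J. Roy. Stat. Soc. B*, vol. 67, pp. 381–393, 2005.

[12] Z. Liu, "A polynomial criterion for adaptive stabilization of discrete-time stochastic nonlinear systems with an unknown input gain," arXiv:2610.26665, 2026.

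[13] Z. Liu and C. Li, "Is it possible to stabilize discrete-time parameterized uncertain systems growing exponentially fast?" arXiv:1810.08128, 2018.

[14] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, J. S. Rustagi, Ed. New York: Academic, 1971, pp. 233–257.

[15] J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Automat. Contr.*, vol. 37, pp. 332–341, 1992.

[16] J. C. Spall, "A one-measurement form of simultaneous perturbation stochastic approximation," *Automatica*, vol. 33, pp. 109–112, 1997.

[17] J. C. Spall and J. A. Cristion, "Model-free control of nonlinear stochastic systems with discrete-time measurements," *IEEE Trans. Automat. Contr.*, vol. 43, pp. 1198–1210, 1998.

[18] L.-L. Xie and L. Guo, "Fundamental limitations of discrete-time adaptive nonlinear control," *IEEE Trans. Automat. Contr.*, vol. 44, pp. 1777–1782, 1999.
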